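# The Worst-Case Prediction Rate of Unimodal Shrinkage Priors in High Dimensional Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Song and Liang gave sufficient conditions for a shrinkage prior to yield a nearly optimal posterior in sparse linear regression. This paper determines what is necessary for prediction. The noise variance is known, and the coefficients have an i.i.d. symmetric unimodal prior with mildly regular tails. We compute, up to constants, the posterior prediction loss in the worst case over designs with bounded entries and over bounded $s$-sparse coefficient vectors. The answer is an explicit one-dimensional functional of the prior. The upper and lower bounds match, up to a constant factor in the bound on the coefficients, whenever this functional and $32s\log p$ are at most $\min(n,p^{1-\eta})/\log p$ for a fixed $\eta>0$. We deduce a necessary and sufficient condition for the rate $s\log p$. In the same range, the horseshoe and spike-and-slab priors that are optimally tuned for normal means have worst-case rate $s(\log p)^2/\log\log p$.

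## 1 Introduction

Regression problems with many more covariates than observations are now routine, and sparsity is the usual assumption that makes them tractable. We consider the model
$$
y=X\beta+\sigma\varepsilon,\qquad \varepsilon\sim N(0,I_n),\tag{1.1}
$$
where $X$ is an $n\times p$ design matrix, $\sigma$ is known, and the true vector $\beta^*$ has at most $s$ nonzero entries. The benchmark for the prediction loss $\|X(\beta-\beta^*)\|^2/\sigma^2$ is $s\log(ep/s)$ [15]. This is of order $s\log p$ for the sparsity levels considered here.

A common Bayesian approach gives the coefficients independent copies of one prior that is peaked at zero. Spike-and-slab, Laplace, Student and horseshoe priors are examples. The basic theoretical question is which of these priors work, and how much is lost with those that do not.

For normal means there are detailed answers [8, 17, 19, 20]. For regression, the positive results that we know give sufficient conditions. They cover model selection priors [7, 10], the spike-and-slab Lasso [16], and the general class of Song and Liang [18]. Han [11] transfers fine risk comparisons from normal means to regression under sufficient conditions on the design. Negative results concern particular families, such as the Laplace prior [3, 7]. For tempered likelihoods, prior mass near the truth is enough [4, 9], but those results do not apply to the posterior itself.

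Song and Liang obtain the prediction rate $s\log p$ for every design with entries in $[-1,1]$. Their prior must have a thick tail and satisfy
$$
\pi(|\beta_j|>\sigma a_n)\le p^{-(1+u)},\qquad a_n\asymp p^{-1}\sqrt{s\log p/n},\quad u>0.\tag{1.2}
$$
They note that this is stronger than what normal means require. They also stress that it is only sufficient, because the set of overfitting parameters is hard to describe for a general design.

In this paper we find the worst-case rate itself. Let $g$ be the prior law of $\sqrt n\,\beta_j/\sigma$, and let $E$ bound the true coefficients on this scale. Under the conditions of Section 2, the rate is
$$
\Omega=\inf_{0<\lambda\le1}\frac1\lambda\left\{s\log\frac{p}{g(|x|>E)}+p\int\Big(e^{\lambda\min(x^2,\log p)}-1\Big)\,g(dx)\right\}.\tag{1.3}
$$
The formula has three consequences.

1. The exponent $1+u$ in (1.2) is necessary when $s=p^{o(1)}$. The width $a_n$ is not. It can be enlarged to $\sqrt{\log p/n}$, provided that the prior has a small variance and a sub-Gaussian profile inside this interval.
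2. Regression does require more shrinkage than normal means. The usual normal means tunings of the horseshoe and of the spike-and-slab prior lose a factor of exact order $\log p/\log\log p$.
3. The rate of a given prior, optimal or not, is found by evaluating a one-dimensional integral.

The upper bound combines Anderson's inequality [1] with the variational characterization of the posterior and an infimal convolution argument in the spirit of [13]. The lower bound uses a design in which weak decoy covariates imitate a true covariate. It draws on three known ideas. Posteriors avoid sets of very small prior mass [2, 6], sparse mixtures of weak signals are undetectable [12], and block designs are hard for separable penalties [21].

Section 2 states the main results, Section 3 applies them to common priors, and Section 4 concludes. The proofs are in the Appendix.

## 2 Main Theoretical Results

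*Notation.* Fix $A\ge2$, and put
$$
L=\log p,\qquad \bar n=\min(n,p^{1-1/A}).
$$
In nonasymptotic statements, $c$ and $C$ are positive constants that depend only on $A$. We standardize by setting $\theta=\sqrt n\,\beta/\sigma$ and $Z=X/\sqrt n$, with columns $z_j$. The loss is
$$
\mathcal L=\|Z(\theta-\theta^*)\|^2=\|X(\beta-\beta^*)\|^2/\sigma^2 .
$$
For an integer $s\ge1$, let $\Theta(s,E)=\{\theta:\|\theta\|_0\le s,\ \|\theta\|_\infty\le E\}$.

The prior of $\theta$ is $\pi=g^{\otimes p}$, where $g$ may depend on $n$, $p$ and $s$. We write $G(t)=g(|x|>t)$. The symbols $P^*$ and $\mathbb E^*$ refer to drawing $y$ from the true model and then $\theta$ from the posterior.

### 2.1 Posterior Contraction

Define
$$
\psi(x)=\min(x^2,L),\qquad \Lambda(\lambda)=p\int(e^{\lambda\psi}-1)\,dg,\qquad H=L+\log\frac1{G(E)} .
$$
Then (1.3) reads
$$
\Omega=\Omega(s,E)=\inf_{0<\lambda\le1}\frac{sH+\Lambda(\lambda)}{\lambda}.\tag{2.1}
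$$
With $V=p\int\psi\,dg$, we always have $\Omega\ge sH+V$.

The formula has a simple interpretation. Fitting the $s$ true coefficients costs about $sH$ in log prior probability. An unfavorable design offers another explanation of the data, and the posterior accepts it if it costs less. A false coefficient of size $x$ adds $x^2$ to the loss, and it can hide in the noise as long as $x^2$ is below order $L$. The quantity $\Omega$ is the Chernoff bound for the value that $\sum_j\psi(\theta_j)$ reaches with prior probability $e^{-sH}$.

Let $t_i=2^i\sqrt L$ and $G^\circ=\max_{i\ge0}\{G(t_i)-G(t_{i+1})\}$. The conditions on the prior are:

- $B_1(1)$: $g$ is symmetric and unimodal. That is, it consists of a possible atom at zero and an even density that is nonincreasing on $(0,\infty)$.
- $B_1(2)$: $G(p^At)\le G(t)/2$ for all $t\ge1$.
- $B_1(3)$: $G^\circ\ge G(\sqrt L)/A$.

**Remark.** These conditions impose neither a high peak nor a thick tail. Condition $B_1(2)$ excludes priors that spread their tail over a superpolynomial range. Condition $B_1(3)$ says that one dyadic shell carries a fixed fraction of the mass beyond $\sqrt L$. It is not needed for Theorem 2.4.

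**Theorem 2.1 (Upper bound).** *Assume $B_1(1)$ and $B_1(2)$. Let $p\ge3$, $2\le E\le p^A$ and $\Omega\le p/2$. For every $X$ whose columns have norm at most $\sqrt n$, and every $\theta^*\in\Theta(s,E-1)$,*
$$
\mathbb E^*\mathcal L\le C\,\Omega,\qquad \mathbb E^*\sum_{j:\,\theta_j^*=0}\psi(\theta_j)\le C\,\Omega .
$$

No eigenvalue condition is imposed. By Jensen's inequality, the first bound also holds for the risk of the posterior mean. The second shows that on average at most $C\Omega/L$ false coefficients exceed $\sigma\sqrt{L/n}$ in absolute value.

### 2.2 A Matching Lower Bound

The conditions on the size of the problem are:

- $B_2(1)$: $32sL^2\le\bar n$.
- $B_2(2)$: $\sqrt n\le E\le p^A$.

Condition $B_2(2)$ allows true coefficients $\beta_j^*$ of order $\sigma$ or polynomially larger. Define $\Omega^\circ$ as in (2.1), with $\Lambda$ replaced by
$$
\Lambda^\circ(\lambda)=p\int_{|x|\le\sqrt L}(e^{\lambda x^2}-1)\,dg+pG^\circ(e^{\lambda L}-1).
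$$
Clearly $\Omega^\circ\le\Omega$. Under $B_1(3)$ we also have $\Omega\le A\Omega^\circ$.

**Theorem 2.2 (Lower bound).** *Let $g$ be symmetric, assume $B_1(2)$ and $B_2$, and let $p\ge p_0(A)$. There are $X\in[-1,1]^{n\times p}$ and $\theta^*\in\Theta(s,2E)$ such that*
$$
P^*\big(\mathcal L\ge c\min\{\Omega^\circ,\ \bar n/L\}\big)\ge\tfrac12 .
$$

Let $\mathcal R(s,E)$ be the supremum of $\mathbb E^*\mathcal L$ over $X\in[-1,1]^{n\times p}$ and $\theta^*\in\Theta(s,E)$. The two theorems give the following.

**Corollary 2.3 (The rate).** *Assume $B_1$, $B_2$, $p\ge p_0(A)$ and $\Omega(s,E)\le\bar n/L$. Then*
$$
c\,\mathcal R(s,E-1)\le\Omega(s,E)\le C\,\mathcal R(s,2E).
$$

The two signal bounds are interchangeable whenever multiplying $E$ by a constant changes $H$ by at most a constant factor. This is so for all priors in Section 3. Since Theorem 2.2 holds in probability, $\Omega$ is then the squared contraction rate as well as the order of the expected loss.

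### 2.3 A Necessary and Sufficient Condition for Near Optimality

**Theorem 2.4.** *Let $n\to\infty$ with $p\ge3$, $sL^2=o(\bar n)$ and $\sqrt n\le E_n\le p^{A-1}$. Assume $B_1(1)$ and $B_1(2)$. The following are equivalent.*

(a) *For every fixed $M\ge1$ and every $M_n\to\infty$, we have $P^*(\mathcal L>M_nsL)\to0$ uniformly over $X\in[-1,1]^{n\times p}$ and $\theta^*\in\Theta(s,ME_n)$.*

(b) *For every fixed $M\ge1$, $\log\{1/G(ME_n)\}=O(L)$. In addition, for some fixed $\lambda>0$,*
$$
p\int\big(e^{\lambda\min(x^2,L)}-1\big)\,g(dx)=O(sL).\tag{2.2}
$$

By Markov's inequality and integration by parts, (2.2) is equivalent to the existence of constants $c',C'>0$ such that
$$
p\int\min(x^2,1)\,dg\le C'sL,\qquad pG(t)\le C'sL\,e^{-c't^2}\quad(1\le t\le\sqrt L).
$$
At $t=\sqrt L$ this gives, for some $u>0$ and all large $n$,
$$
\pi\Big(|\beta_j|>\sigma\sqrt{\log p/n}\Big)\le s\,p^{-(1+u)} .
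$$
Thus the prior must expect polynomially *fewer* detectable coefficients than the truth may contain. A prior that expects the correct number is suboptimal for some design.

## 3 Rates of Common Shrinkage Priors

In this section $B_2$ holds, $p$ is large, and $A$ is large enough for the family under study. Constants may depend on that family. Each prior below then satisfies $B_1$. By Corollary 2.3, each displayed expression is the worst-case rate whenever it is at most $c\bar n/L$.

### 3.1 Polynomial-tailed Distributions

Let $g$ be the law of $\tau\xi$. Here $\xi$ has a fixed symmetric unimodal density of order $|x|^{-1-\alpha}$ at infinity, with $\alpha>0$, and $p^{-A}\le\tau\le1$. The horseshoe has $\alpha=1$, and Student's $t$ with $\alpha$ degrees of freedom is another example.

**Corollary 3.1.** *With $q=p\tau^\alpha L^{-\alpha/2}$,*
$$
\Omega\asymp V+sL+\frac{sL^2}{\log(e+sL/q)},\qquad
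V\asymp\begin{cases}p\tau^\alpha L^{1-\alpha/2},&\alpha<2,\\ p\tau^2\log(\sqrt L/\tau),&\alpha=2,\\ p\tau^2,&\alpha>2.\end{cases}\tag{3.1}
$$
*For $\alpha\le2$, $\Omega=O(sL)$ if and only if $\tau^\alpha=O(sp^{-(1+u)})$ for some $u>0$. For $\alpha>2$, $\Omega=O(sL)$ if and only if $\tau^2=O(sL/p)$.*

The sufficient condition of [18] is $\tau=O(\sqrt{sL}\,p^{-1-(1+u)/\alpha})$. For bounded $s$, Corollary 3.1 moves the critical power of $p$ from $-2$ to $-1$ for the horseshoe. For the $t_3$ prior used in the simulations of [18], it moves from $-4/3$ to $-1/2$. Neither new value can be improved.

For normal means, the horseshoe with $\tau=(s/p)\sqrt{\log(p/s)}$ is rate optimal [19]. For this choice $q\asymp s$, and (3.1) gives $\Omega\asymp sL^2/\log L$.

### 3.2 Two-Component Gaussian Mixtures

Let $g=(1-w)N(0,\sigma_0^2)+wN(0,\sigma_1^2)$, with $0\le\sigma_0\le1/2$, $E\le\sigma_1\le p^{A-1}$ and $p^{-A}\le w\le1/2$. The case $\sigma_0=0$ is the spike-and-slab prior.

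**Corollary 3.2.** *For this prior,*
$$
\Omega\asymp p\sigma_0^2+pwL+sL+\frac{sL^2}{\log\{e+sL/(pw)\}} .
$$

The spike may therefore have variance of order $sL/p$ at no cost. The weight $w=s/p$, which is the oracle choice for normal means [8], again gives $sL^2/\log L$ with such a spike.

### 3.3 The Laplace Distribution

**Corollary 3.3.** *If $g$ has density $(\nu/2)e^{-\nu|x|}$ with $\nu\ge2\sqrt L$, then $\Omega\asymp s\nu E+p/\nu^2$.*

For $E\asymp\sqrt n$, this is at least of order $(nps^2)^{1/3}$ for every such $\nu$.

## 4 Conclusion

For symmetric unimodal priors with regular tails, and in the range of Corollary 2.3, the worst-case posterior prediction loss is given by the functional (1.3). The effect of overfitting is measured by an exponential moment of the prior, truncated at the detection level. This turns the sufficient conditions for near optimality into a characterization.

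The results have limits. Unlike [18], we take $\sigma$ to be known. We do not treat hyperpriors on the global scale. The unfavorable designs depend on the prior and may contain short or zero columns, so they need not satisfy a sparse eigenvalue condition. We make no claim about the exact rate over well-conditioned designs, or about the loss $\|\beta-\beta^*\|$.

## Appendix A Proofs of the Main Theorems

We take $\sigma=1$ and write $h=Z(\theta-\theta^*)$. The likelihood ratio against the truth is $R(\theta)=\exp(\langle\varepsilon,h\rangle-\|h\|^2/2)$, and the posterior is denoted by $\Pi$. We write $\mathrm{KL}(\rho\|\mu)=\int\log(d\rho/d\mu)\,d\rho$, also when $\mu$ is only a finite measure.

### A.1 Auxiliary results

The first three lemmas are standard.

**Lemma A.1** (Variational principle [5]). *For a finite measure $\mu$ and a probability $\rho\ll\mu$,*
$$
\log\int e^U d\mu\ge\int U\,d\rho-\mathrm{KL}(\rho\|\mu),
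$$
*with equality when $d\rho\propto e^Ud\mu$.*

**Lemma A.2** (Gaussian concentration [5]). *If $\mathcal K$ is closed and $P(\varepsilon\in\mathcal K)\ge1/2$, then $P(\mathrm{dist}(\varepsilon,\mathcal K)>x)\le e^{-x^2/2}$ for all $x\ge0$.*

**Lemma A.3** ([1, 14]). *Linear images and convolutions of log-concave laws are log-concave. If $k$ is an even log-concave density and $w$ is an even log-concave function, then $\int k(x-h)w(x)\,dx$ is largest at $h=0$.*

The next lemma is a version of the argument in [2, 6].

**Lemma A.4.** *Let $Z$ be possibly random and independent of $\varepsilon$. Let $\bar\pi$ be a constant multiple of the prior, and let $\pi_0\le\bar\pi$ have total mass at most one. Put $D=-\mathbb E\log\int R\,d\pi_0$. For every set $\mathcal A$ that depends only on $Z$, and every $x>0$,*
$$
P^*(\theta\in\mathcal A)\le\frac{D+1}{x}+e^x\,\mathbb E\,\bar\pi(\mathcal A).
$$

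*Proof.* Let $I=\int R\,d\pi_0$. Since $\mathbb E(\log I)_+\le\mathbb EI\le1$, Markov's inequality gives $P(I<e^{-x})\le(D+1)/x$. On the complementary event, $\Pi(\mathcal A)\le e^x\int_{\mathcal A}R\,d\bar\pi$. Given $Z$, the last integral has mean $\bar\pi(\mathcal A)$. ∎

### A.2 Proof of Theorem 2.1

Let $S$ be the support of $\theta^*$. Since $pG(1)\le V\le\Omega\le p/2$, we have $G(1)\le1/2$.

For $j\notin S$, let $\rho_j$ be $g$ conditioned on $[-1,1]$. For $j\in S$, let $\rho_j$ be uniform on $[\theta_j^*-1,\theta_j^*+1]$. Each $\rho_j$ has mean $\theta_j^*$. Put $\omega_j=\mathrm{KL}(\rho_j\|g)+\mathrm{Var}(\rho_j)/2$.

By unimodality and $B_1(2)$, the density of $g$ on $[-E,E]$ is at least
$$
\frac{G(E)-G(p^AE)}{2p^AE}\ge\frac{G(E)}{4p^{2A}} .
$$
It follows that
$$
\sum_{j\in S}\omega_j\le CsH,\qquad e^{\omega_j}\le4\quad(j\notin S),\qquad \sum_{j\notin S}\omega_j\le2V.\tag{A.1}
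$$

**Part I: the false coefficients.** For $T\subset\{1,\dots,p\}$, let $f_T$ be the density of $\varepsilon+\sum_{j\notin T}\theta_jz_j$ when the $\theta_j$ follow the prior. Let $\phi$ be the density of $\varepsilon$. The ratio $f_T/\phi$ is an even mixture of exponential functions, so $\phi/f_T$ is even and log-concave.

A symmetric unimodal law is a mixture of uniform laws on symmetric intervals. Hence $f_T$ is a mixture of even log-concave densities. Lemma A.3 gives, for every vector $v$,
$$
\mathbb E\,\frac{f_T(\varepsilon-v)}{f_T(\varepsilon)}=\int f_T(x-v)\frac{\phi(x)}{f_T(x)}\,dx\le\int\phi=1.\tag{A.2}
$$

The function $\log f_T(x)+\|x\|^2/2$ is convex. So there is a vector $a$, not depending on $v$, such that
$$
\log f_T(\varepsilon-v)\ge\log f_T(\varepsilon)+\langle a,v\rangle-\|v\|^2/2 .
$$
Take $T=S\cup J$ with $J\cap S=\emptyset$, and put $v=\sum_{j\in T}(\theta_j-\theta_j^*)z_j$. The marginal density of the data is
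$$
f_\emptyset(y)=\int f_T(\varepsilon-v)\,dg^{\otimes T}.
$$
Under $\otimes_{j\in T}\rho_j$, the vector $v$ has mean zero, and the mean of $\|v\|^2$ is at most $\sum_{j\in T}\mathrm{Var}(\rho_j)$. Lemma A.1 and (A.1) yield
$$
f_\emptyset(y)\ge e^{-CsH}4^{-|J|}f_T(\varepsilon).
$$
Let $\chi=e^{\lambda\psi}-1\ge0$. By Bayes' formula and (A.2),
$$
\mathbb E^*\prod_{j\in J}\chi(\theta_j)=\mathbb E\int\prod_{j\in J}\chi(\theta_j)\,\frac{f_T(\varepsilon-v)}{f_\emptyset(y)}\,dg^{\otimes T}\le e^{CsH}\Big(4\int\chi\,dg\Big)^{|J|}.
$$
Summing over $J\subset S^c$ gives
$$
\mathbb E^*\exp\Big\{\lambda\sum_{j\notin S}\psi(\theta_j)\Big\}\le\exp\{CsH+4\Lambda(\lambda)\}.
$$
By Jensen's inequality and optimization over $\lambda$,
$$
\mathbb E^*\sum_{j\notin S}\psi(\theta_j)\le C\Omega.\tag{A.3}
$$

**Part II: the noise term.** For each $T$, let $P_T$ be the projection onto $\mathrm{span}\{z_j:j\in T\}$, and let $Q_T=I-P_T$. Put $\Phi(x)=x^2e^{x^2/4}$. Its standard normal mean is $2^{3/2}<3$. By Markov's inequality, the closed convex set
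$$
\mathcal K_T=\Big\{e\in\mathbb R^n:\sum_{j=1}^p\Phi(\langle e,Q_Tz_j\rangle)\le6p\Big\}
$$
has Gaussian measure at least $1/2$. Let $\varepsilon_T$ be its nearest point to $\varepsilon$, and put
$$
\xi_T=\|P_T\varepsilon\|^2+\|\varepsilon-\varepsilon_T\|^2 .
$$
We have $\mathbb Ee^{\|P_T\varepsilon\|^2/4}\le2^{|T|/2}$, and Lemma A.2 gives $\mathbb Ee^{\|\varepsilon-\varepsilon_T\|^2/4}\le2$. Thus $\mathbb Ee^{\xi_T/8}\le2^{|T|+1}$. Since $\sum_Tp^{-|T|}\le e$,
$$
\mathbb E\max_T\{\xi_T-8|T|\log(2p)\}\le16.\tag{A.4}
$$

Now let $T=T(\theta)=S\cup\{j:|\theta_j|>\sqrt L\}$, and define
$$
U(\theta)=\sum_{j\notin T}\big(\theta_j\langle\varepsilon_T,Q_Tz_j\rangle-\theta_j^2\big).
$$
Note that $Q_Th=\sum_{j\notin T}\theta_jQ_Tz_j$. Using $\langle a,b\rangle-\|b\|^2/4\le\|a\|^2$ for $b=P_Th$ and for $b=Q_Th$, we get
$$
\langle\varepsilon,h\rangle-\tfrac14\|h\|^2\le\xi_T+\langle\varepsilon_T,Q_Th\rangle\le\xi_T+U(\theta)+\sum_{j\notin S}\psi(\theta_j).\tag{A.5}
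$$
Under the prior, conditionally on $T(\theta)=T$, the coordinates outside $T$ are independent and symmetric, with variance at most $2V/p$. Moreover,
$$
\cosh(xt)e^{-x^2}\le1+\tfrac12x^2t^2e^{|xt|-x^2}\le1+\tfrac12x^2\Phi(t).
$$
Since $\varepsilon_T\in\mathcal K_T$, it follows that $\int e^Ud\pi\le e^{6V}$. By Lemma A.1,
$$
\int U\,d\Pi\le\mathrm{KL}(\Pi\|\pi)+6V.\tag{A.6}
$$

**Part III: conclusion.** Apply Lemma A.1 to $\log R$, once with $\Pi$ and once with $\otimes_j\rho_j$. By (A.1),
$$
\int\Big(\tfrac12\|h\|^2-\langle\varepsilon,h\rangle\Big)d\Pi+\mathrm{KL}(\Pi\|\pi)=-\log\int R\,d\pi\le CsH+2V .
$$
When this is combined with (A.5) and (A.6), the divergence terms cancel:
$$
\frac14\int\|h\|^2d\Pi\le CsH+8V+\int\Big(\xi_{T(\theta)}+\sum_{j\notin S}\psi(\theta_j)\Big)d\Pi .
$$
Finally, $L|T(\theta)|\le sL+\sum_{j\notin S}\psi(\theta_j)$. Taking expectations and using (A.3) and (A.4) proves the theorem. ∎

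### A.3 Decoy covariates

Let $w_1,\dots,w_N$ be independent and uniform on $\{\pm m^{-1/2}\}^m$, and write $W\gamma=\sum_j\gamma_jw_j$. For fixed $\gamma\ne0$, the ratio $\|W\gamma\|^2/\|\gamma\|^2$ is an average of $m$ independent nonnegative variables with mean 1 and second moment at most 3. A Chernoff bound based on $e^{-x}\le1-x+x^2/2$ gives
$$
P(\|W\gamma\|^2\le\|\gamma\|^2/2)\le e^{-m/24}.\tag{A.7}
$$

The next lemma shows that decoys with total squared size $kr^2$ can be fitted to the noise at a cost of only $O(k)$.

**Lemma A.5.** *There is an absolute constant $K$ with the following property. Let $r\ge2$ and $k\ge1$. Let $g'$ be a probability on $[-r,r]$ that is the sum of a symmetric measure and a measure on $[1,r]$. Denote its mean by $\bar\gamma$ and its second moment by $v$. Assume*
$$
Nv\le kr^2,\qquad m\ge kr^4,\qquad N\ge me^{Kr^2}.
$$
*Let $\varepsilon\sim N(0,I_m)$ be independent of $W$, and put $\zeta_j=\langle w_j,\varepsilon\rangle$. Given $(W,\varepsilon)$, draw the $\gamma_j$ independently from $\rho_j(d\gamma)\propto e^{\gamma\zeta_j-\gamma^2/2}g'(d\gamma)$. Then:*

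(i) *the marginal law of each $\gamma_j$ is at most $2g'$;*

(ii) $\mathbb E\big[\sum_j\mathrm{KL}(\rho_j\|g')+\tfrac12\|W\gamma\|^2-\langle\varepsilon,W\gamma\rangle\big]\le8k^2r^4/m$;

(iii) $\mathbb E(\sum_j\gamma_j-N\bar\gamma)^2\le4kr^2+8k^2$.

*Proof.* Put $\ell=Nv$ and $f(x)=\int e^{\gamma x-\gamma^2/2}g'(d\gamma)$. The assumptions give $\ell r^2\le m$, $\ell^2\le km$ and $v\le1/4$. Both $\bar\gamma$ and the mass of the nonsymmetric part of $g'$ lie in $[0,v]$. The symmetric part therefore gives $f\ge1-3v/2\ge1/2$. Each $\zeta_j$ is standard normal, so (i) follows.

Taylor expansion in $\gamma$ shows that $|f(x)-1|$ and $|f'(x)|$ are at most $2v(|x|+r)^2e^{r|x|}$. Choose $K$ so that this bound has $L^4$ norm at most $ve^{Kr^2/2}$ under the standard normal law, for all $r\ge2$.

The mean of $\rho_j$ is $\mu(\zeta_j)$, where $\mu=f'/f$. Write $\mu=f'+\Delta$, so that $\Delta=-f'(f-1)/f$. We have $\mathbb Ef(\zeta_1)=1$ and $-\log f\le1-f+(f-1)^2/f$. Hence
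$$
\|\Delta\|_2\le2v^2e^{Kr^2}\le\frac{2v\ell}{m},\qquad -N\,\mathbb E\log f(\zeta_1)\le2Nv^2e^{Kr^2}\le\frac{2\ell^2}{m}.\tag{A.8}
$$

Let $\varrho=\langle w_1,w_2\rangle$. Define two seminorms by
$$
|\varphi|_0^2=\mathbb E\,\varphi(\zeta_1)\varphi(\zeta_2)=\mathbb E\big(\mathbb E[\varphi(\zeta_1)\mid\varepsilon]\big)^2,
$$
$$
|\varphi|_1^2=\mathbb E\,\varrho\,\varphi(\zeta_1)\varphi(\zeta_2)=\mathbb E\big\|\mathbb E[\varphi(\zeta_1)w_1\mid\varepsilon]\big\|^2 .
$$
Jensen's inequality gives $|\varphi|_0^2\le\|\varphi\|_2^2$, and Bessel's inequality gives $|\varphi|_1^2\le\|\varphi\|_2^2/m$.

Given $w_1$ and $w_2$, the pair $(\zeta_1,\zeta_2)$ is normal with correlation $\varrho$. Therefore
$$
\mathbb E[f'(\zeta_1)f'(\zeta_2)\mid w_1,w_2]=\iint\gamma\tilde\gamma\,e^{\varrho\gamma\tilde\gamma}\,g'(d\gamma)g'(d\tilde\gamma).
$$
Also $\mathbb Ee^{x\varrho}=\cosh^m(x/m)$. For $x^2\le m$, this implies $0\le\mathbb Ee^{x\varrho}-1\le x^2/m$ and $|\mathbb E\varrho e^{x\varrho}|\le2|x|/m$. Since $r^4\le m$ and $\mathbb Ef'(\zeta_1)=\bar\gamma$, we obtain
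$$
|f'|_1^2\le2v^2/m,\qquad |f'-\bar\gamma|_0^2\le r^2v^2/m.\tag{A.9}
$$

Because $\|w_j\|=1$, the left side of (ii) equals
$$
-N\,\mathbb E\log f(\zeta_1)+\tfrac12N(N-1)|\mu|_1^2 .
$$
By (A.8) and (A.9), this is at most $2\ell^2/m+2\ell^2/m+4\ell^4/m^3\le8\ell^2/m$, which proves (ii).

By (i), the left side of (iii) is at most
$$
2\ell+N^2|\mu-\bar\gamma|_0^2\le2\ell+2\ell^2r^2/m+8\ell^4/m^2\le4\ell+8k^2 .
$$
This proves (iii). ∎

### A.4 Proof of Theorem 2.2

Say that a level $\ell$ is *attained* if $P^*(\mathcal L\ge\ell)\ge1/2$ for some $X\in[-1,1]^{n\times p}$ and some $\theta^*\in\Theta(s,2E)$.

**Blocks.** A *block* is a standardized regression whose columns have the form $(a,bw)\in\mathbb R^{1+m}$, where $|a|,|b|\le1/2$ and $w\in\{\pm m^{-1/2}\}^m$. Suppose that $4ms'\le n$ and that $s'$ copies of a block have at most $p$ columns in total. We embed these copies in one design as follows.

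Map $(a,bw)$ isometrically to $(am^{-1/2}1_m,bw)\in\mathbb R^{2m}$. Let $n'$ be the largest power of two with $2mn'\le n$, so that $n'>n/(4m)\ge s'$. Tensor the $i$th copy with the $i$th column of a normalized Hadamard matrix of order $n'$, and pad with zeros. The resulting matrix $Z$ has entries at most $n^{-1/2}$ in absolute value.

Different copies are orthogonal, so their losses are independent under $P^*$. If one block has loss at least $\ell$ with probability at least $1/2$, then the total loss is at least $s'\ell/2$ with probability at least $1/2$. A block may be random, since a bound on the average probability holds for some realization.

**Preliminaries.** Put
$$
F(t)=\frac{pL}{t^2}\int_{|x|\le t}x^2\,dg,\qquad V^\circ=\max_{i\ge0}F(t_i).
$$
We have $F(t)\to0$ as $t\to\infty$, and $F(t)\le4F(2t)$. For $i\ge0$,
$$
p\{G(t_i)-G(t_{i+1})\}\le4F(t_{i+1})/L,\qquad pG(t_i)\le C\max_{j>i}F(t_j).\tag{A.10}
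$$
The second inequality holds because, by $B_1(2)$, half of the mass beyond $t_i$ lies in the next $CL$ dyadic shells. Below, $\delta>0$ is a sufficiently small constant depending only on $A$.

**Part I: if $V^\circ\ge32L$, then $c\min(V^\circ,\bar n/L)$ is attained.**

Let $\Gamma_1=\min(V^\circ,\bar n/L)$ and $k=\Gamma_1/L\ge32$. Let $t$ be the largest $t_i$ with $F(t_i)\ge\Gamma_1$. Then $F(t)\le4\Gamma_1$. By (A.10), each dyadic shell beyond $t$ has mass at most $4k/p$, and $pG(t)\le C\Gamma_1$. In particular, $G(t)\le1/2$.

Use one block with $\theta^*=0$, $m=\lfloor\bar n/4\rfloor$ and $N=p$ columns $(0,bw_j)$. Here $r=\delta\sqrt L$ and $b=r/t$. Put $\bar g=g/(1-G(t))$ and $\bar\pi=\bar g^{\otimes p}$. Let $\pi_0$ be the restriction of $\bar\pi$ to $[-t,t]^p$, which is a probability.

Let $g'$ be the law of $b\theta_1$ under $\pi_0$. Then $Nv\le8kr^2$, $kr^4\le8\delta^4m$ and $N\ge mp^{1/A}\ge me^{Kr^2}$. Lemma A.1 and Lemma A.5, with $8k$ in place of $k$, show that the quantity $D$ of Lemma A.4 satisfies
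$$
D\le4096\,\delta^4k\le k/32 .
$$

Let $\mathcal A=\{\mathcal L\le kr^2/20\}$. By (A.7),
$$
\mathbb E\bar\pi(\mathcal A)\le\bar\pi\Big(\sum_j\theta_j^2/t^2\le k/10\Big)+e^{C\Gamma_1-m/24}.
$$
Moreover,
$$
p\int_{|x|\le t}(e^{-4x^2/t^2}-1)\,dg+p\int_{|x|>t}e^{-4x^2/t^2}dg\le-(1-e^{-4})k+4k\sum_{i\ge0}e^{-4^{i+1}}\le-0.9k .
$$
Hence $(\int e^{-4x^2/t^2}d\bar g)^p\le e^{-0.9k}$. By a Chernoff bound, the first term in the estimate of $\mathbb E\bar\pi(\mathcal A)$ is at most $e^{-k/2}$.

Since $m\ge\Gamma_1L/8$, Lemma A.4 with $x=k/4$ gives $P^*(\mathcal A)\le1/2$ for large $p$. As $kr^2=\delta^2\Gamma_1$, Part I follows.

If $V^\circ\ge\bar n/L$, the theorem is proved. From now on assume $V^\circ<\bar n/L$. Then (A.10) gives $G(E)\le G(\sqrt L)\le p^{-1/A}$, so
$$
H_0:=\log\{1/G(E)\}\ge H/(2A).\tag{A.11}
$$

**Part II: $c\min(sH,n)$ is attained.**

Let $\ell=\min(H_0,n)/100\ge1$. Use a block with $m=1$, the single column $(\sqrt\ell/E,0)$, and true coefficient $2E$. The loss is at least $\ell$ outside $\mathcal A=\{|\theta|>E\}$.

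Take $\pi_0=\bar\pi=g$. Lemma A.1, with $g$ conditioned on $[-E,E]$, gives $D\le\log2+9\ell/2$. Lemma A.4 with $x=50\ell$ gives
$$
P^*(\mathcal A)\le\frac{4.5\,\ell+2}{50\ell}+e^{-50\ell}\le\frac12 .
$$
Now take $s$ copies of the block and use (A.11).

**Part III: decoys replace the signal.**

Put $\Gamma=\min(\Omega^\circ,\bar n/L)$. Parts I and II show that $c\min(sH+V^\circ,\bar n/L)$ is attained; note that $V^\circ<32L$ implies $V^\circ\le32sH$. It remains to treat the case
$$
sH+V^\circ\le\delta_1\Gamma .
$$
The constants are chosen in the following order. First set $\kappa=1/(200A)$ and $M=300^2$. Then take $\delta$ small, $d_0$ large and $\delta_1$ small. Finally take $p$ large.

*Choice of a shell.* Let $\lambda=2sH/\Gamma\le2\delta_1$. Since $\Omega^\circ\ge\Gamma$, we have $\Lambda^\circ(\lambda)\ge sH$. The part of $\Lambda^\circ(\lambda)$ in which the exponent is at most $d_0$ is bounded by $5e^{d_0}\lambda V^\circ\le sH/2$.

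The rest comes from shells $\{t<|x|\le2t\}$, where either $t=t_i$ with $i<0$, or the shell is the one defining $G^\circ$. For such a shell, put
$$
u=\min(t^2,L),\qquad d=\lambda u .
$$
Only shells with $d>d_0/4$ contribute, and each contributes at most $p\{G(t)-G(2t)\}e^{4d}$. Their values of $d$ form a geometric sequence, so $\sum e^{-d}<1/2$. Therefore one of them satisfies
$$
p\{G(t)-G(2t)\}\ge sHe^{-5d},\qquad d_0/4<d\le2\delta_1L.\tag{A.12}
$$
Fix this shell and set
$$
k=\frac{\kappa H}{d}=\frac{\kappa\Gamma}{2su},\qquad N=\Big\lfloor\frac{pe^{-d}}{2s}\Big\rfloor,\qquad m=\Big\lfloor\frac{\bar n}{4s}\Big\rfloor,\qquad r=2\delta\sqrt u,\qquad b=\frac r{2t}.
$$
Then $1\le k\le H/8$ and $b\le\delta$. Also $r\ge2$, because $u\ge d_0/(8\delta_1)$.

We have $p\int_{|x|\le t}x^2dg\le V^\circ t^2/u$, and each dyadic shell beyond $t$ has mass at most $4V^\circ/(pu)$. Together with (A.12) and $\delta_1\le\kappa$, this gives, for all $i\ge0$,
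$$
Ng((t,2t])\ge ke^{-6d},\qquad N\int_{|x|\le t}\frac{x^2}{t^2}\,dg\le ke^{-d},\qquad N\{G(2^it)-G(2^{i+1}t)\}\le4ke^{-d}.\tag{A.13}
$$
By (A.10), $pG(t)\le CV^\circ$. Thus $G(t)\le1/2$ and $NG(t)\le C\Gamma/s$.

*The block.* Define
$$
\tilde g=\Big(1-\frac kN\Big)\,g\big(\cdot\mid[-t,t]\big)+\frac kN\,g\big(\cdot\mid(t,2t]\big),\qquad \ell=\frac{kr^2}{M},\qquad B=4\sqrt\ell .
$$
Choose $a$ so that $aN\int x\,d\tilde g=B$. Since $N\int x\,d\tilde g\ge kt$,
$$
a\le B/(kt),\qquad a/b\le8/\sqrt{kM}.
$$
The block has one true column $(c_0,0)$, with $c_0=B/(2E)$ and coefficient $\theta_0^*=2E$. It also has $N$ decoy columns $(a,bw_j)$ with true coefficients zero. As $\ell\le n/L$ and $E^2\ge n$, we have $c_0^2L\le4$. With $\gamma_j=b\theta_j$, the loss is
$$
\mathcal L=\Big(c_0\theta_0+a\sum_{j\ge1}\theta_j-B\Big)^2+\|W\gamma\|^2 .
$$

*The marginal likelihood.* Put $\bar g=g/(1-G(t))$, $\bar\pi=g\otimes\bar g^{\otimes N}$ and $\pi_0=g\otimes\min(\tilde g,\bar g)^{\otimes N}$. Let $g'$ be the image of $\tilde g$ under $x\mapsto bx$. Lemma A.5 applies with $2k$ in place of $k$, because
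$$
Nv\le2kr^2,\qquad 2kr^4\le\frac{16\delta^4\kappa\Gamma L}{s}\le m,\qquad N\ge\frac{p^{1-2\delta_1}}{4s}\ge\frac{p^{1-1/A+4K\delta^2}}{4s}\ge me^{Kr^2}.
$$
In Lemma A.1, use the laws of Lemma A.5 for the decoys, built from the last $m$ noise coordinates. For $\theta_0$, use $g$ conditioned on $[-\sqrt L,\sqrt L]$. The contributions to $D$ are as follows.

- The last $m$ coordinates, together with the divergence from $\tilde g$, contribute at most $16k$, by (ii).
- Replacing $\tilde g$ by $\min(\tilde g,\bar g)$ costs at most $6d$ for each decoy in $(t,2t]$, by (A.13), and nothing for the others. By (i), the expected total is at most $12kd$.
- The first noise coordinate is independent of these laws, so its linear term has mean zero.
- The decoys contribute $\frac12(a/b)^2\,\mathbb E(\sum_j\gamma_j-N\bar\gamma)^2\le r^2+k$ to the first squared term, by (iii).
- The independent centered coordinate $\theta_0$ contributes at most $\log2+c_0^2L/2\le3$.

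Since $r^2\le4\delta^2L$ and $kd=\kappa H\ge\kappa L$, we conclude that
$$
D+1\le15kd.\tag{A.14}
$$

*The prior mass of small losses.* Let $\mathcal A=\{\mathcal L\le\ell\}$, and write $x_j=\theta_j/t$ for $j\ge1$. On $\mathcal A$, either $|\theta_0|>E$ or $a\sum_{j\ge1}\theta_j\ge B/4$. The second alternative implies $\sum_jx_j\ge k/4$. By (A.7),
$$
\mathbb E\bar\pi(\mathcal A)\le\bar\pi\Big(|\theta_0|>E,\ \sum_j x_j^2\le\frac{8k}M\Big)+\bar\pi\Big(\sum_j x_j\ge\frac k4,\ \sum_j x_j^2\le\frac{8k}M\Big)+e^{C\Gamma/s-m/24}.
$$
For $|x|\le1$,
$$
\cosh(300dx)\,e^{-Mdx^2}\le1+\tfrac12Md^2x^2e^{d/4}.
$$
For $|x|>1$, the left side is at most $e^{-x^2}$. By (A.13), and because $d$ is large,
$$
\Big(\int\cosh(300\,d\,x/t)\,e^{-Mdx^2/t^2}\,\bar g(dx)\Big)^N\le e^{2k}.
$$
The same bound holds without the factor $\cosh$. Chernoff bounds and the symmetry of $\bar g$ now give
$$
\mathbb E\bar\pi(\mathcal A)\le G(E)e^{10kd}+e^{-65kd}+e^{C\Gamma/s-m/24}.
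$$

By (A.11), $G(E)\le e^{-100kd}$. Also $kd\le\Gamma/s$ and $m\ge\Gamma L/(8s)$. Lemma A.4 with $x=60kd$, together with (A.14), yields
$$
P^*(\mathcal A)\le\tfrac14+e^{-30kd}+e^{-5kd}+e^{(C-L/192)\Gamma/s}\le\tfrac12 .
$$
Finally, $s(N+1)\le p$ and $4ms\le n$, so we may take $s$ copies of the block. They attain the level $s\ell/2=\delta^2\kappa\Gamma/M$. ∎

### A.5 Proof of Theorem 2.4

Assume (b). We may take $\lambda\le1$ in (2.2). Then $\Omega(s,2ME_n)=O(sL)=o(p)$, and (a) follows from Theorem 2.1 and Markov's inequality.

Assume (a), and fix $M\ge1$. Theorem 2.2 with $E=ME_n$ shows that $\min(\Omega^\circ,\bar n/L)=O(sL)$. Since $sL=o(\bar n/L)$, there are a constant $C'\ge1$ and numbers $\lambda_n\in(0,1]$ such that, for large $n$,
$$
sH+\Lambda^\circ(\lambda_n)\le C'\lambda_nsL .
$$
As $H\ge L$, this gives $\lambda_n\ge1/C'$, $H\le C'L$ and $\Lambda^\circ(1/C')\le C'sL$. The bound on $H$ is the first part of (b).

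It also follows that $pG^\circ=O(sLp^{-1/C'})$. By $B_1(2)$, $G(\sqrt L)\le CLG^\circ$. Hence $pG(\sqrt L)\,p^{1/(2C')}=O(sL)$, and (2.2) holds with $\lambda=1/(2C')$. ∎

### A.6 Proofs of the corollaries in Section 3

For Corollaries 3.1 and 3.2 we have $H\asymp L$. Take $q$ as in Corollary 3.1 in the first case, and $q=pw$ in the second. We claim that $qL\le CV$ and that, for $0<\lambda\le1$,
$$
c\,q(e^{\lambda L}-1)\le\Lambda(\lambda)\le C\lambda V+Cq(e^{2\lambda L}-1).\tag{A.15}
$$
The lower bound and the inequality $qL\le CV$ come from the mass beyond $\sqrt L$.

For polynomial tails, the region $\lambda\psi\le1$ contributes at most $2\lambda V$ to $\Lambda(\lambda)$. The remaining region is empty unless $\lambda L>1$. In that case it contributes at most
$$
pG(\lambda^{-1/2})e^{\lambda L}\le Cq(\lambda L)^{\alpha/2}e^{\lambda L}.
$$
For the mixture, the spike contributes at most $C\lambda p\sigma_0^2$ and the slab at most $q(e^{\lambda L}-1)$, while $V\asymp p\sigma_0^2+qL$. This proves (A.15).

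Put $x_0=\log(e+sL/q)$. Taking $\lambda=\min\{1,x_0/(2L)\}$ in (2.1) gives $\Omega\le C(V+sL+sL^2/x_0)$.

For the reverse bound, recall that $\Omega\ge V+sL$. If $\lambda L\le x_0$, then $sH/\lambda\ge sL^2/x_0$. If $\lambda L>x_0$, then
$$
q(e^{\lambda L}-1)/\lambda\ge qL(e^{x_0}-1)/x_0\ge sL^2/x_0,
$$
because $(e^x-1)/x$ is increasing. Hence $\Omega\asymp V+sL+sL^2/x_0$.

The orders of $V$ in (3.1) follow by integration. Thus $\Omega=O(sL)$ if and only if $V=O(sL)$ and $q=O(sp^{-u})$ for some $u>0$. For $\alpha\le2$, the second requirement implies the first. For $\alpha>2$, the first implies the second, because $s\le p^{1-1/A}$.

For Corollary 3.3, $H=L+\nu E\asymp\nu E$ and $V\asymp p/\nu^2$. Since $\psi(x)\le\sqrt L|x|\le\nu|x|/2$, we have $e^{\psi(x)}-1\le x^2e^{\nu|x|/2}$. Therefore $\Lambda(1)\le Cp/\nu^2$, and the result follows from $sH+V\le\Omega\le sH+\Lambda(1)$. ∎
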